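# ON THE DIRECTIONS IN WHICH A STRICTLY CONCAVE FUNCTION HAS A NONNEGATIVE SECOND-ORDER DINI DERIVATIVE

Claude

*Autonomous unpublished manuscript*

We ask along which lines $\mathbb Ru$ a strictly concave function $f$ can satisfy, at every point $x$, the second-order condition for convexity $f''_+(x;\pm u)\ge 0$. Here $f''_+$ is the second-order upper Dini derivative. If $f$ is continuous on an open convex subset of a separable Banach space, there are at most countably many such lines. In $\mathbb R^n$ there is no other restriction: every at most countable family of lines through the origin is the family of all such lines for some strictly concave function. In particular, a strictly concave function can satisfy the condition in all directions in dimension one, but in no higher dimension.

**Keywords**: nonsmooth analysis, second-order Dini directional derivatives, strictly convex functions, Baire category

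**2020 MSC**: main 26B25, secondary 49J52, 26A27, 52A41

## 1. FLAT DIRECTIONS

The sign of a second-order derivative may give a wrong idea of the shape of a nonsmooth function. We study the extreme case, in which the sign indicates convexity and the function is strictly concave.

Throughout, $X$ is a nonempty open convex subset of a real normed space $\mathbf E$. The upper Dini derivatives of $f:X\to\mathbb R$ are

$$f'_+(x;u)=\limsup_{t\downarrow0}t^{-1}(f(x+tu)-f(x)),$$

$$f''_+(x;u)=\limsup_{t\downarrow0}2t^{-2}(f(x+tu)-f(x)-tf'_+(x;u)).$$

The lower ones, $f'_-$ and $f''_-$, are obtained by writing $\liminf$ for $\limsup$ and $f'_-$ for $f'_+$. Extending a result of Huang and Ng [3], Ivanov [4, Theorem 3] proved that a radially upper semicontinuous function is convex if and only if, for all $x\in X$ and $u\in\mathbf E$,

$$f'_+(x;u)+f'_+(x;-u)\ge0,\tag{1.1}$$

$$f''_+(x;u)\ge0.\tag{1.2}$$

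The function $-|x|$ shows that (1.1) cannot be omitted (see Phat [5] for analogous examples with other derivatives). But this function is affine on both sides of its kink. *Can a strictly concave function satisfy (1.2) at every point, and in which directions?* Theorem 3 below gives the complete answer for pairs of opposite directions in $\mathbb R^n$.

It is convenient to work with the convex function $F=-f$. We write $F'(x;u)$ for its directional derivative and put

$$R_F(x;u,t)=F(x+tu)-F(x)-tF'(x;u),\qquad J_F(x;u)=F'(x;u)+F'(x;-u).$$

Both quantities are nonnegative, and (1.2) is equivalent to $F''_-(x;u)=0$. We call a vector $u\ne0$, and also the line $\mathbb Ru$, *flat* for $F$ if

$$F''_-(x;u)=F''_-(x;-u)=0\quad\text{for all }x\in X.$$

The word "countable" includes finite and empty. The symbol $O(t^k)$ refers to $t\downarrow0$, with constants that may depend on the point and the direction.

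We use the following standard facts. A continuous convex function is locally Lipschitz. Its derivative $F'(x;u)=\max\{\langle\xi,u\rangle\mid\xi\in\partial F(x)\}$ is upper semicontinuous (u.s.c.) in $x$. Hence $J_F(\cdot;u)$ is u.s.c. and $J_F(x;\cdot)$ is a seminorm. If $F$ is strictly convex, its subdifferentials at distinct points are disjoint. In the plane, therefore, all but countably many of them are segments or points.

**Example 1.** In one variable a strictly convex function can be flat. It suffices to integrate a jump function of a classical kind. To each dyadic rational $r=m2^{-l}\in(0,1)$, with $m$ odd, assign the weight $\lambda_r=2\cdot4^{-l}$, so that $\sum_r\lambda_r=1$. Put

$$g(x)=-\sum_r\lambda_r\min\{(1-r)x,\ r(1-x)\},\qquad x\in\mathbb R.$$

This function is convex and 1-Lipschitz. Its distributional second derivative is the measure $\mu$ with mass $\lambda_r$ at each $r$. Thus $g$ is strictly convex on $[0,1]$, and its kinks are exactly the points $r$. Every open dyadic interval in $[0,1]$ of length $2^{-l}$ has $\mu$-measure $4^{-l}$, and $R_g(x;1,t)\le t\mu((x,x+t))$.

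If $x$ is dyadic, it follows that $R_g(x;1,t)\le4t^3$ for all small $t$. Any other $x\in(0,1)$ lies in the left half of its dyadic interval of length $2^{-l}$ for infinitely many $l$, and then the same estimate holds for $t=2^{-l-1}$. Since $g(1-x)=g(x)$, we obtain

$$g''_-(x;\pm1)=0\ \text{ for all }x,\qquad R_g(x;\pm1,t)=O(t^3)\ \text{ for dyadic }x.\tag{1.3}$$

## 2. COUNTABILITY OF THE FLAT LINES

We first show that a flat direction produces a whole hypersurface of kinks, with a quadratic bound on one side of it. The set $S$ in the proof is modelled on F. Riesz's rising sun lemma. The Lipschitz estimate is of the kind used to cover the kinks of a convex function by hypersurfaces (see Zajíček [6]).

**Lemma 1.** *Let $\mathbf E$ be a Banach space, let $F:X\to\mathbb R$ be strictly convex and $L$-Lipschitz, and let $u$ be flat. Let $Y$ be a closed subspace with $\mathbf E=Y\oplus\mathbb Ru$. Then there are $x_0\in X$, numbers $\varepsilon,\rho>0$, and a Lipschitz function $\gamma$ on a closed ball $B\subset Y$ about $0$, with $\gamma(0)=0$, such that*

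$$\Gamma=\{x_0+y+\gamma(y)u\mid y\in B\}$$

*is contained in $X$ and has the following properties:*

(a) *$J_F(z;u)\ge2\varepsilon$ and $R_F(z;-u,t)=O(t^2)$ for every $z\in\Gamma$;*

(b) *if $z\in X$, $\|z-x_0\|<\rho$ and $J_F(z;u)\ge\varepsilon$, then $z\in\Gamma$.*

*Proof.* Write $(y,s)$ for $y+su$. After a translation, $X$ contains the closure of a cylinder $Z=\{(y,s)\mid\|y\|<T,\ |s|<T\}$. Put

$$p_+=F'(\cdot;u),\qquad p_-=-F'(\cdot;-u),\qquad J=p_+-p_-.$$

The function $p_+$ is u.s.c., $p_-$ is lower semicontinuous, and both increase strictly in $s$. Choose $c>0$ so that $q(y,s)=p_-(y,s)-cs$ satisfies $q(0,T)>q(0,0)$, and let

$$S=\{(y,s)\in Z\mid q(y,s')>q(y,s)\text{ for all }s'\in(s,T]\}.$$

The largest minimizer of $q(0,\cdot)$ on $[0,T]$ gives a point of $S$. Let $H$ be the closure of $S$ in $Z$. By semicontinuity, every $(y,s)\in H$ satisfies

$$p_+(y,s')\ge p_-(y,s)+c(s'-s),\qquad s<s'\le T.$$

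If $J$ vanished at such a point, integration would give $F''_-((y,s);u)\ge c$, contrary to flatness. Hence $H$ is covered by the closed sets $\{J\ge1/m\}$, $m\ge1$. By the Baire theorem there is an open set $V\subset Z$ which meets $H$ and for which

$$2\varepsilon:=\inf_{H\cap V}J>0.$$

The open set $V\cap\{J<3\varepsilon\}$ meets $H$, so it contains a point $x_0=(y_0,s_0)$ of $S$. By semicontinuity there are $a\in\mathbb R$, $\tau>0$ and a closed ball $B_0\subset Y$ about $y_0$ such that $Q=B_0\times[s_0-\tau,s_0+\tau]\subset V$ and

$$a<p_-\le p_+<a+3\varepsilon\quad\text{on }Q.\tag{2.1}$$

Since $x_0\in S$, the minimum of $q(y_0,\cdot)$ on $[s_0+\tau,T]$ exceeds $q(x_0)$. Also $p_+(y_0,s_1)\le p_-(x_0)$ for $s_1<s_0$. So, if $s_1\in(s_0-\tau,s_0)$ is close to $s_0$, the inequality

$$p_+(y,s_1)-cs_1<\min_{s_0+\tau\le s\le T}q(y,s)$$

holds for $y=y_0$. By semicontinuity we may shrink $B_0$ so that it holds for all $y\in B_0$.

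Let $\beta(y)$ be the largest minimizer of $q(y,\cdot)$ on $[s_0-\tau,T]$. Then $\beta(y)<s_0+\tau$ and $(y,\beta(y))\in S\cap Q$. Hence $J(y,\beta(y))\ge2\varepsilon$. By (2.1), $J<\varepsilon$ at all other points of $Q$ with the same $y$. In particular, $\beta(y_0)=s_0$.

On the graph of $\beta$ we have $p_-<a+\varepsilon$ and $p_+>a+2\varepsilon$. Thus, if $s=\beta(y)<s'=\beta(y')$, then

$$F(y,s')-F(y,s)\ge(a+2\varepsilon)(s'-s),\qquad F(y',s')-F(y',s)\le(a+\varepsilon)(s'-s).$$

Subtraction gives $\varepsilon(s'-s)\le2L\|y-y'\|$, so $\beta$ is Lipschitz.

Shrink $B_0$ again so that $\beta>s_0-\tau$ on it, and let $\Gamma$ be the graph of $\beta$. For $z\in\Gamma$ and small $t>0$, the minimizing property of $\beta$ gives $p_-(z)-p_-(z-tu)\le ct$. By integration, $R_F(z;-u,t)\le ct^2/2$, which proves (a). Property (b) holds as soon as the ball of radius $\rho$ about $x_0$ lies in $Q$. □

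The next lemma says that two flat directions cannot have such quadratic bounds along the same arc.

**Lemma 2.** *Let $\dim\mathbf E=2$, let $F:X\to\mathbb R$ be strictly convex, and let $u,v$ be linearly independent flat vectors. Then no injective Lipschitz map $z:[0,1]\to X$ has the following property: for all but countably many $s$ there are $\xi_s\in\partial F(z(s))$ and $w\in\{v,-v\}$ such that*

$$F(z(s)+te)-F(z(s))-t\langle\xi_s,e\rangle=O(t^2)\quad\text{for }e=-u\text{ and }e=w.\tag{2.2}$$

*Proof.* Suppose that $z$ is such a map. For an integer $m\ge1$ and $w=\pm v$, let $A_{m,w}$ be the set of those $s$ for which, with some $\xi_s\in\partial F(z(s))$, both expressions in (2.2) are defined and at most $mt^2$ for $0\le t\le1/m$. By the Baire theorem one of these sets, say $A=A_{m,w}$, is dense in an open interval $I$.

We use coordinates in the basis $e_1=-u$, $e_2=w$, and the corresponding $\ell^1$-norm $|\cdot|$. We may assume that $z(I)$ has diameter at most $1/(2m)$. Put $\ell_s(x)=F(z(s))+\langle\xi_s,x-z(s)\rangle$. By convexity,

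$$0\le(F-\ell_s)(z(s)+e)\le m|e|^2\tag{2.3}$$

whenever $s\in A$, $|e|\le1/m$, and both coordinates of $e$ are nonnegative.

Take distinct $s,s'\in A\cap I$ and put $d=|z(s)-z(s')|$. Let $\bar z$ be the coordinatewise maximum of $z(s)$ and $z(s')$. By (2.3), $|\ell_s-\ell_{s'}|\le4md^2$ at the three points $\bar z$, $\bar z+de_1$, $\bar z+de_2$. Therefore

$$|\langle\xi_s-\xi_{s'},e_i\rangle|\le8md,\qquad i=1,2.$$

So $s\mapsto\xi_s$ extends from $A\cap I$ to a Lipschitz map on $I$, for which we keep the same notation. By continuity, for every $s\in I$ we have $\xi_s\in\partial F(z(s))$, and (2.3) holds for small $e$ with nonnegative coordinates. In particular, $F'(z(s);e_i)=\langle\xi_s,e_i\rangle$.

The subgradient inequality, applied first at $z(s+\sigma)$ and then at $z(s)$, gives

$$R_F(z(s);e_i,t)\ge t\langle\xi_{s+\sigma}-\xi_s,e_i\rangle-\langle\xi_{s+\sigma}-\xi_s,\ z(s+\sigma)-z(s)\rangle.$$

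The last pairing is at most $K\sigma^2$ for a constant $K$. Suppose that the derivative $\dot\xi_s$ exists. Put $\sigma=\lambda t$, divide by $t^2$, and let $t\downarrow0$. Since $e_i$ is flat,

$$0\ge\lambda\langle\dot\xi_s,e_i\rangle-K\lambda^2\quad\text{for all }\lambda\in\mathbb R,\ i=1,2.$$

Hence $\dot\xi_s=0$ almost everywhere, and $\xi_s$ is constant on $I$. Distinct points then have a common subgradient, which contradicts strict convexity. □

**Theorem 1.** *Let $\mathbf E$ be a separable Banach space, and let $F:X\to\mathbb R$ be continuous and strictly convex. Then the family of flat lines of $F$ is countable.*

*Proof.* Replacing $X$ by a small ball, we may assume that $F$ is $L$-Lipschitz. Suppose that there are uncountably many flat lines, and choose one unit vector $u$ on each. Let $x_u,\varepsilon_u,\rho_u,\Gamma_u$ be given by Lemma 1.

The quadruples $(u,x_u,\varepsilon_u,\rho_u)$ form an uncountable subset of a separable metric space, so one of them is not isolated. Consequently, there are linearly independent flat unit vectors $u,v$ with

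$$\|x_u-x_v\|<\rho_v,\qquad\varepsilon_v<\tfrac32\varepsilon_u,\qquad2L\|u-v\|<\tfrac12\varepsilon_u.$$

The plane $\Pi=x_u+\operatorname{span}\{u,v\}$ meets $\Gamma_u$ in a Lipschitz arc through $x_u$. Take a subarc in the open ball of radius $\rho_v$ about $x_v$. At each of its points $z$,

$$J_F(z;v)\ge J_F(z;u)-2L\|u-v\|>\varepsilon_v,$$

so $z\in\Gamma_v$. Thus both $R_F(z;-u,t)$ and $R_F(z;-v,t)$ are $O(t^2)$.

For all but countably many of these points, the subdifferential of $F|_{\Pi\cap X}$ at $z$ is a segment $[\xi,\xi']$. Label its ends so that $\langle\xi'-\xi,u\rangle=J_F(z;u)\ge2\varepsilon_u$. Then also $\langle\xi'-\xi,v\rangle\ge2\varepsilon_u-2L\|u-v\|>0$. Hence

$$F'(z;-u)=\langle\xi,-u\rangle,\qquad F'(z;-v)=\langle\xi,-v\rangle.$$

So (2.2) holds with $w=-v$, which contradicts Lemma 2. □

**Corollary 1.** *Let $\mathbf E$ be any real normed space with $\dim\mathbf E\ge2$, and let $f:X\to\mathbb R$ be strictly concave. Then $f''_+(x;u)<0$ for some $x\in X$ and $u\in\mathbf E$. In dimension one this conclusion may fail.*

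*Proof.* Apply Theorem 1 to the restriction of $-f$ to a two-dimensional section of $X$, where it is automatically continuous. For the last assertion take $f=-g$ on $(0,1)$. □

**Example 2.** Separability is needed in Theorem 1. Let $I$ be uncountable, and let $X$ be the open ball of radius $1/2$ about $0$ in $\ell^1(I)$. The function

$$F(x)=\sum_{i\in I}\bigl(g(\tfrac12+x_i)-g(\tfrac12)\bigr)$$

is Lipschitz and strictly convex, and every coordinate line is flat.

**Example 3.** Strict convexity cannot be replaced by the requirement that the convex function $F$ be affine on no open set. Indeed, every line is flat for $F(x_1,x_2)=g(x_1)$ on $(0,1)^2$.

**Remark 1.** The theorems of Huang and Ng [3] and Ivanov [4] apply to a concave function only when it is differentiable along the direction considered. They show that a Gâteaux differentiable strictly convex function has no flat line. Theorem 1 and Corollary 1 require no first-order condition.

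There are also related results on curvature. Zamfirescu showed that a typical convex surface has zero curvature almost everywhere [7], and zero lower curvature in all tangent directions at the points of a residual set [8]. Adiprasito [1] showed that it also has a point of infinite curvature in all tangent directions. Typical convex surfaces are smooth, whereas a strictly convex function with a flat line has kinks in every segment parallel to that line.

## 3. FUNCTIONS WITH PRESCRIBED FLAT LINES

Flatness is not preserved by addition, because two lower limits may be attained along different sequences. For instance, all lines are flat for $g(x_1)$ and for $g(x_2)$ on $(0,1)^2$, but by Theorem 1 only countably many are flat for their sum. We therefore proceed by successive approximation, treating one direction at each step. Gluing convex functions by modified maxima, and approximating them so finely that boundary data are kept, are known devices (see Azagra [2]). Here the modification is built from the function $g$ of Example 1.

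Put

$$h(p,q)=-\sum_r\lambda_r\min\{(1-r)p,\ rq\},\qquad(p,q)\in\mathbb R^2.$$

The function $h$ is convex, Lipschitz and positively homogeneous. It vanishes on the boundary of the first quadrant, and $h(p,q)=(p+q)\,g(p/(p+q))$ when $p+q>0$.

Call a point $\zeta=(p,q)$ of the closed first quadrant *dyadic* if $\zeta=0$ or if $r=p/(p+q)$ is a dyadic rational, possibly $0$ or $1$. At a dyadic point,

$$R_h(\zeta;\theta,t)=O(t^3)\quad\text{for every }\theta\in\mathbb R^2.\tag{3.1}$$

For $\zeta=0$ this follows from homogeneity. Otherwise (1.3) gives, for $(p',q')$ near $\zeta$,

$$h(p',q')=(p'+q')g(r)+g'(r;\nu)+O(|\nu|^3),\qquad\nu=p'-r(p'+q'),$$

and $\nu$ is a linear function vanishing at $\zeta$.

From now on $|\cdot|$ is the Euclidean norm of $\mathbb R^n$.

**Lemma 3.** *Let $v\in\mathbb R^n$ be a unit vector, let $\pi$ be the orthogonal projection onto $v^\perp$, and let $D\subset\mathbb R^n$. Suppose that there is a Lipschitz strictly convex function $G$ on $v^\perp$ with $G''_-(y;\pi w)=0$ for all $y\in v^\perp$ and $w\in D$. Let $\Phi:\mathbb R^n\to\mathbb R$ be strictly convex, let $\omega:\mathbb R^n\to[0,\infty)$ be continuous, and put $U=\{\omega>0\}$.*

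*Then there is a strictly convex function $\Psi$ on $\mathbb R^n$ such that $\Phi\le\Psi\le\Phi+\omega$ and, for every $x\in U$:*

(a) *$\Psi''_-(x;v)=0$;*

(b) *if $J_\Psi(x;v)>0$, then $R_\Psi(x;\pm v,t)=O(t^3)$ and $\Psi''_-(x;w)=0$ for all $w\in D$.*

*Proof.* We may assume that $U\ne\emptyset$. Lines parallel to $v$ will be called vertical.

*Step 1. Division of $U$ into cells.* Given $x\in U$, take an affine function $\ell$ supporting $\Phi$ at $x$, and a radius $\rho$ with $0<\rho\le\min\{1,\frac12\operatorname{dist}(x,\mathbb R^n\setminus U)\}$. By strict convexity there is $\kappa>0$ such that $(\Phi-\ell)(z)\ge\kappa|z-x|$ for $|z-x|\ge\rho$. Consider

$$\varphi(z)=\ell(z)+\alpha+\alpha\bigl(G(\pi z)-G(\pi x)\bigr)+\sigma\langle z-x,v\rangle,\qquad|\sigma|\le\alpha.$$

Since $G$ is Lipschitz, we can fix $\alpha>0$ so small that, for all these $\sigma$, we have $\varphi\le\Phi+\omega$ everywhere and $\varphi(z)<\Phi(z)$ for $|z-x|\ge\rho$. Moreover, $\varphi>\Phi$ on a neighbourhood $V_x$ of $x$ which does not depend on $\sigma$.

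For each integer $m\ge0$, cover the compact set

$$\{x\in U\mid m\le|x|+1/\operatorname{dist}(x,\mathbb R^n\setminus U)\le m+1\}$$

by finitely many $V_x$ with $x$ in that set. The corresponding balls form a locally finite family in $U$. We obtain countably many convex functions $\varphi_j$, each the sum of an affine function and a positive multiple of $G\circ\pi$. On vertical lines $\varphi_j$ has a constant slope $s_j$. Choose the parameters $\sigma$ so that the $s_j$ are pairwise distinct.

The function $P=\max\{\Phi,\sup_j\varphi_j\}$ is convex, $\Phi\le P\le\Phi+\omega$, and $P>\Phi$ on $U$. The *cells* $C_j=\{\varphi_j=P\}$ are compact subsets of $U$ and form a locally finite cover of $U$. Discard the empty cells. Call $i\ne j$ a *neighbour* of $j$ if $C_i\cap C_j\ne\emptyset$. Each index has finitely many neighbours.

A vertical line which meets $C_j$ does so in a compact segment, possibly a point, because $P-\varphi_j$ is convex and nonnegative on that line. By local finiteness, the upper end of the segment belongs to a cell $C_i$ which also contains higher points of the line. Then $s_i>s_j$. Likewise, the lower end belongs to a cell with slope less than $s_j$. Define on $\mathbb R^n$

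$$p_j=\min_{s_i<s_j}\frac{\varphi_j-\varphi_i}{s_j-s_i},\qquad q_j=\min_{s_i>s_j}\frac{\varphi_j-\varphi_i}{s_i-s_j},$$

where $i$ runs over the neighbours of $j$. These functions are nonnegative on $C_j$ and have vertical slopes $1$ and $-1$. They vanish at the lower and upper ends of the segment, respectively. Therefore, for $x\in C_j$,

$$C_j\cap(x+\mathbb Rv)=[x-p_j(x)v,\ x+q_j(x)v].\tag{3.2}$$

*Step 2. Definition and convexity of $\Psi$.* Put

$$\psi_j=\varphi_j+\delta_jh(p_j,q_j)=\sum_r\lambda_r\max\{\varphi_j-\delta_j(1-r)p_j,\ \varphi_j-\delta_jrq_j\}.$$

Here $\delta_j>0$ is so small that $\psi_j\ge\Phi$ on $C_j$ and $2\delta_j\le|s_i-s_j|$ for every neighbour $i$ of $j$. Each expression inside the braces is a maximum of convex combinations of $\varphi_j$ with one of its neighbours $\varphi_i$. Hence $\psi_j\le P$ on $\mathbb R^n$, and

$$\psi_j-c_j\,G\circ\pi\ \text{ is convex for some }c_j>0.\tag{3.3}$$

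We claim that $\psi_j\ge\psi_i$ on $C_j$ for every neighbour $i$. At both ends of a segment (3.2) we have $\psi_j=P\ge\psi_i$. The vertical slopes of $\psi_j$ lie in $[s_j-\delta_j,s_j+\delta_j]$, and similarly for $\psi_i$. So $\psi_j-\psi_i$ is monotone on the segment, and the claim follows.

Set $\Psi=\psi_j$ on $C_j$ and $\Psi=\Phi$ outside $U$. By the claim, $\Psi$ is well defined, and for every $x\in U$

$$\Psi=\max\{\psi_j\mid x\in C_j\}\quad\text{in a neighbourhood of }x.\tag{3.4}$$

Thus $\Psi$ is locally convex on $U$, and $\Phi\le\Psi\le P$.

The same argument applies if $\delta_j$ is replaced by $0$ for all $j>N$. The resulting function is locally convex on $U$ and equals $P$ outside a compact subset of $U$, so it is convex on $\mathbb R^n$. Letting $N\to\infty$, we see that $\Psi$ is convex on $\mathbb R^n$.

If $x\in C_j$ and $b=p_j(x)+q_j(x)>0$, then

$$\Psi(x+tv)=\varphi_j(x)+s_jt+\delta_jb\,g\Bigl(\frac{p_j(x)+t}{b}\Bigr),\qquad-p_j(x)\le t\le q_j(x).\tag{3.5}$$

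A nondegenerate segment either misses $U$, and then $\Psi=\Phi$ on it, or has a nondegenerate subsegment in one cell. On such a subsegment $\Psi$ is not affine, by (3.5) if it is vertical and by (3.3) otherwise. Hence $\Psi$ is strictly convex.

*Step 3. The second-order properties.* Let $x\in U$. By local finiteness and (3.2), some cell contains $[x,x+tv]$ for small $t>0$. So (a) follows from (3.5) and (1.3).

Suppose that $J_\Psi(x;v)>0$. Then $(p_j(x),q_j(x))$ is dyadic for every $j$ with $x\in C_j$. This is clear if one of the two coordinates is zero. Otherwise it follows from (3.5), since $g$ has only dyadic kinks. The functions $\varphi_j,p_j,q_j$ are affine on vertical lines, so (3.1) and (3.4) give $R_\Psi(x;\pm v,t)=O(t^3)$.

Now let $w\in D$, and choose $t_k\downarrow0$ with $R_G(\pi x;\pi w,t_k)=o(t_k^2)$. Consider the functions $\chi$ for which

$$\chi(x+t_kw)=\chi(x)+ct_k+o(t_k^2)\quad\text{with some }c\in\mathbb R.$$

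They form a vector space which is closed under finite maxima and minima, and which contains $G\circ\pi$ and all affine functions. So it contains all $\varphi_j,p_j,q_j$. By (3.1) and the Lipschitz continuity of $h$, it contains $\psi_j$ whenever $x\in C_j$. By (3.4) it contains $\Psi$. The corresponding constant $c$ must be $\Psi'(x;w)$, and therefore $\Psi''_-(x;w)=0$. □

**Theorem 2.** *Let $D$ be a countable set of unit vectors which spans $\mathbb R^n$ and satisfies $D=-D$. Let $F_0:\mathbb R^n\to\mathbb R$ be strictly convex, and let $\eta>0$. Then there is a strictly convex function $F$ on $\mathbb R^n$, with $F_0\le F\le F_0+\eta$, whose flat unit vectors are exactly the elements of $D$.*

*Proof.* We use induction on $n$. For each $v\in D$ there is a function $G$ as required in Lemma 3. If $n=1$, take $G=0$ on $v^\perp=\{0\}$. If $n>1$, apply the induction hypothesis in $v^\perp$ to the function $\sqrt{1+|y|^2}$ and to the normalized nonzero vectors of $\pi(D)$. The resulting convex function has linear growth, so it is Lipschitz.

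*Step 1. Construction.* Let $v_1,v_2,\dots$ be a sequence in $D$ in which every element of $D$ occurs infinitely often. For a convex function $\Phi$ and $t,\tau>0$ put

$$\Delta_k\Phi(x;t,\tau)=\frac{\Phi(x+tv_k)-\Phi(x)}{t}+\frac{\Phi(x-\tau v_k)-\Phi(x)}{\tau}.$$

Then

$$\Delta_k\Phi(x;t,\tau)\ge t^{-1}R_\Phi(x;v_k,t)+J_\Phi(x;v_k),\tag{3.6}$$

with equality in the limit $\tau\downarrow0$.

Start with $\omega_1\equiv\eta/2$ and $U_1=\mathbb R^n$. Suppose that we have a strictly convex function $F_{k-1}$ and a continuous function $\omega_k\ge0$ with $U_k=\{\omega_k>0\}$. Lemma 3 with $v=v_k$ gives a strictly convex function $F_k$ such that $F_{k-1}\le F_k\le F_{k-1}+\omega_k$. Let $U_{k+1}$ be the open set of those $x\in U_k$ for which

$$\Delta_kF_k(x;t,\tau)<t/k\quad\text{for some }0<\tau\le t\le1/k.\tag{3.7}$$

Put $W_k=U_k\setminus U_{k+1}$. If $x\in U_k$ and $J_{F_k}(x;v_k)=0$, then (3.7) holds by Lemma 3(a) and the limit case of (3.6). Hence Lemma 3(b) applies on $W_k$:

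$$R_{F_k}(x;\pm v_k,t)=O(t^3),\qquad(F_k)''_-(x;w)=0\qquad(x\in W_k,\ w\in D).\tag{3.8}$$

A pair $(t,\tau)$ that satisfies (3.7) at a point does so in a neighbourhood of that point. Using a locally finite cover, choose such a pair $(t_k(x),\tau_k(x))$ for every $x\in U_{k+1}$, with $\tau_k$ locally bounded away from zero on $U_{k+1}$. Put $\tau_k=0$ elsewhere, and

$$d_k(z)=\inf_{x\in\mathbb R^n}\max\{\tau_k(x),\ |z-x|\}.$$

The function $d_k$ is 1-Lipschitz, is at most $1$, and is positive exactly on $U_{k+1}$.

By compactness, choose $\eta_k\in(0,1/k]$ so that

$$\frac{F_k(x)+F_k(y)}2-F_k\Bigl(\frac{x+y}2\Bigr)>2\eta_k\quad\text{if }|x|,|y|\le k\text{ and }|x-y|\ge1/k.\tag{3.9}$$

The step is completed by setting $\omega_{k+1}=\min\{\omega_k/2,\ \eta_kd_k^3\}$.

The functions $F_k$ converge uniformly to a convex function $F$. We have $F_0\le F\le F_0+\eta$ and

$$0\le F-F_k\le2\omega_{k+1}\le2\eta_kd_k^3,\qquad k\ge1.\tag{3.10}$$

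By (3.9) and (3.10), $F$ is strictly convex.

*Step 2. Every element of $D$ is flat.* Each point lies either in some $W_k$ or in $U_\infty=\bigcap_kU_k$.

If $x\in W_k$, then $d_k(z)\le|z-x|$, and so $0\le F(z)-F_k(z)\le2|z-x|^3$. Thus (3.8) passes to $F$:

$$R_F(x;\pm v_k,t)=O(t^3),\qquad F''_-(x;w)=0\qquad(x\in W_k,\ w\in D).\tag{3.11}$$

Let $x\in U_\infty$, and write $t=t_k(x)$, $\tau=\tau_k(x)$. Then $d_k(x+tv_k)\le t$ and $d_k(x-\tau v_k)\le\tau$. By (3.7) and (3.10),

$$\Delta_kF(x;t,\tau)\le t/k+2\eta_k(t^2+\tau^2)\le5t/k.$$

Now (3.6) gives $t^{-2}R_F(x;v_k,t)\le5/k$ and $J_F(x;v_k)\le5/k$. Since $t\le1/k$ and every $w\in D$ equals $v_k$ for infinitely many $k$,

$$F''_-(x;w)=0,\qquad J_F(x;w)=0\qquad(x\in U_\infty,\ w\in D).\tag{3.12}$$

As $D=-D$, all elements of $D$ are flat.

*Step 3. There are no other flat unit vectors.* Suppose that a unit vector $u\notin D$ is flat. Apply Lemma 1 to the restriction of $F$ to a ball, and let $\Gamma$ be the resulting compact graph.

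Since $D$ spans $\mathbb R^n$, (3.12) shows that the seminorm $J_F(x;\cdot)$ vanishes identically for $x\in U_\infty$. Therefore $\Gamma\subset\bigcup_kW_k$. Each $W_k$ is a countable union of closed sets. By the Baire theorem, a nonempty relatively open part of $\Gamma$ lies in a single $W_k$.

The vectors $u$ and $v=v_k$ are linearly independent. So this part of $\Gamma$ contains a Lipschitz arc lying in a plane $\Pi$ parallel to $u$ and $v$. At each point $z$ of the arc, Lemma 1(a) and (3.11) give

$$R_F(z;-u,t)=O(t^2),\qquad R_F(z;\pm v,t)=O(t^3).$$

For all but countably many of these points, the subdifferential of $F|_\Pi$ is a segment. Choose its end $\xi$ with $\langle\xi,-u\rangle=F'(z;-u)$. An end of the segment either maximizes or minimizes $\langle\cdot,v\rangle$ on it. Hence $\langle\xi,w\rangle=F'(z;w)$ for $w=v$ or for $w=-v$. Thus (2.2) holds, which contradicts Lemma 2. □

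Theorems 1 and 2 together answer the question of Section 1.

**Theorem 3.** *Let $\mathcal L$ be a family of lines through the origin of $\mathbb R^n$. The following conditions are equivalent:*

(i) *there is a strictly concave function $f:\mathbb R^n\to\mathbb R$ such that, for every $u\ne0$,*

$$\mathbb Ru\in\mathcal L\iff f''_+(x;u)\ge0\ \text{ and }\ f''_+(x;-u)\ge0\ \text{ for all }x\in\mathbb R^n;$$

(ii) *$\mathcal L$ is countable.*

*Proof.* Theorem 1, applied to $-f$, shows that (i) implies (ii).

Conversely, let $\mathcal L$ be countable, and let $M$ be the subspace spanned by its lines. By Theorem 2 there is a strictly convex function $F$ on $M$ whose family of flat lines is $\mathcal L$. If $\mathcal L$ is empty, take $M=\{0\}$ and $F=0$. Write $x=x_1+x_2$ with $x_1\in M$, $x_2\in M^\perp$, and put $f(x)=-F(x_1)-|x_2|^2$. This function is strictly concave, and

$$f''_+(x;u)=-F''_-(x_1;u_1)-2|u_2|^2.$$

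Hence both inequalities in (i) hold for all $x$ exactly when $u_2=0$ and $u_1$ is flat for $F$. □

**Remark 2.** The proof of Theorem 1 uses both halves of a flat line: the direction $u$ in Lemma 1 and the direction $-u$ in Lemma 2. We do not know whether countability still holds for the rays along which (1.2) is satisfied at every point.
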